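# Optimal tests with a high-dimensional nuisance parameter that cannot be estimated

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Tests for a large block of regression coefficients usually start from a consistent estimate of the nuisance parameter. No such estimate exists when that parameter is dense and its dimension $p$ exceeds the sample size $n$. We treat the parameters as random effects, so that both hypotheses are mixtures, and find the asymptotically most powerful test when $p\ge n^{1+\epsilon}$. For general smooth likelihoods with controlled ratios, and mixing laws satisfying a Poincaré inequality, the loglikelihood ratio is asymptotically an explicit U-statistic of bounded order. The power envelope is a closed-form function of the cumulants of the likelihood. No Gaussian design, sparsity, low rank or product structure is needed. In logistic regression, the pairwise score statistic is optimal for gene-environment interactions but not for gene-gene interactions. A dense block of arbitrarily large dimension is detectable once $n\gg p^{2/3}$, or $n\gg p^{3/4}$ for a balanced outcome, and both orders are sharp.

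*Some key words*: Cumulant; Dense parameter; Poincaré inequality; Power envelope; U-statistic.

## 1. INTRODUCTION

Genetic studies often ask whether a large block of interactions is needed in a regression that already contains many main effects. Chen et al. (2023) address this question with a U-statistic of order two computed from lasso residuals. Their theory requires sparse main effects. They identify two further restrictions: the pseudo-true parameter of the misspecified null model must be estimable, and the tested dimension can grow only polynomially in $n$. Their simulations suggest that the statistic remains useful with dense main effects. What, then, is the best test when the nuisance parameter cannot be estimated at all? Is it a U-statistic, and is order two enough?

Earlier work falls into three categories.

Category 1: an estimable nuisance parameter. This includes Goeman et al. (2006, 2011), Guo & Chen (2016), Chen et al. (2023) and Yang et al. (2022). Our criterion, power averaged over random coefficients, follows Goeman et al. (2006).

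Category 2: mixtures with special structure. Second-moment bounds (Ingster et al., 2010) and likelihood expansions for spiked matrices (Banerjee & Ma, 2018) compare a mixture with a simple null. Moment matching compares two mixtures by splitting the problem into independent cells (Robins et al., 2009; Wu & Yang, 2016). Kong & Valiant (2018) use higher-order U-statistics to estimate signal strength when $n\ll p$. These arguments do not give the likelihood ratio between two logistic mixed models with general covariates.

Category 3: restricted classes of procedures. The low-degree method bounds the performance of polynomial tests and estimators (Kunisky et al., 2019; Schramm & Wein, 2022). It has been extended to two mixtures through cumulant-type recursions (Rush et al., 2023), almost orthonormal bases (Carpentier et al., 2025) and orthogonal expansions in an enlarged space (Skeja et al., 2026). This work is the closest to ours, but its bounds apply only to polynomials.

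We prove that, for a diffuse high-dimensional parameter, statistics of bounded order lose nothing. Theorem 1 shows this for estimation, with a nonasymptotic bound. Theorem 2 gives the exact power envelope over all tests, and a statistic attaining it. To our knowledge neither was known for general models. Theorem 3 applies the theory to logistic regression with a general design. There the misspecification of the null model is itself a source of power, and it removes any upper limit on the tested dimension.

The results have limitations. Theorem 2 does not cover $p\asymp n$, and its bound on likelihood ratios is suited mainly to categorical responses. The optimal statistic depends on the two mixtures being compared. Its optimality is on average over the parameter, and is minimax when the problem has a group symmetry.

We write $[k]=\{1,\ldots,k\}$ and $X_J=(X_i)_{i\in J}$. A statistic has *order* $d$ if it is a sum of functions of at most $d$ observations each. For a probability measure $\mu$, $\|\cdot\|$ is the norm of $L^2(\mu^k)$, and $\langle h,u\rangle$ integrates $hu$ over the arguments of $u$. The Euclidean norm is $|\cdot|$, and $\nabla$ is the gradient in $\theta$. The standard normal distribution function is $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. A prime always denotes the alternative hypothesis.

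## 2. METHODS

Given $\theta$, let $X_1,\ldots,X_n$ be independent with a common density. Under $H_0$ the density is $f_\theta$ and $\theta\sim\pi$. Under $H_a$ it is $f'_\theta$ and $\theta\sim\pi'$. Each parameter space is a Euclidean space or a compact Riemannian manifold, and everything may depend on $n$. The main example is $X=(Y,Z,W)$ with

$$\operatorname{logit}\operatorname{pr}(Y=1\mid Z,W)=a+Z^{T}\gamma+W^{T}\beta,\tag{1}$$

where $\gamma$ is random under both hypotheses and $\beta=0$ under $H_0$.

Densities are taken with respect to $\mu$, the law of one observation under $H_0$. Define

$$P_k(x_1,\ldots,x_k)=E\prod_{i\le k}f_\theta(x_i),\qquad \kappa_k(x_1,\ldots,x_k)=\operatorname{cum}\{f_\theta(x_1),\ldots,f_\theta(x_k)\},$$

where the expectation and the joint cumulant are over $\theta\sim\pi$. Put $\Delta_k=\kappa'_k-\kappa_k$ and $\Delta_0=0$. Since densities integrate to one, $\Delta_k$ is *centred*: it has $\mu$-mean zero in each argument.

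For an integer $K$, define kernels $s_K,\ldots,s_0$ recursively, and then a statistic, by

$$s_k=\Delta_k-\sum_{l=1}^{K-k}\binom{n-k}{l}\langle s_{k+l},P_l\rangle,\qquad S_n=\sum_{J\subset[n],\,|J|\le K}s_{|J|}(X_J).\tag{2}$$

We reject $H_0$ if $S_n/\sigma_n>z_{1-\alpha}$, where

$$\sigma_n^2=\sum_{k=1}^K\binom nk\|\kappa'_k-\kappa_k\|^2.\tag{3}$$

The statistic involves no estimate of $\theta$. It depends only on the laws of $K$ observations under the two hypotheses. If $K=2$ and $\Delta_1=0$, it is $\sum_{i<j}\Delta_2(X_i,X_j)$ minus its null mean.

## 3. ASYMPTOTIC PROPERTIES

Throughout, $\theta\mapsto f_\theta^{1/2}$ is continuously differentiable as a map into $L^2(\mu)$. The following assumptions apply to both hypotheses.

*Assumption* 1. For every continuously differentiable $u$,

$$\operatorname{var}_\pi(u)\le p^{-1}E_\pi|\nabla u|^2,\tag{4}$$

where $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$.

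*Assumption* 2. For each $r$ there is a constant $C_r$ such that $E_\theta|v^{T}\nabla\log f_\theta|^r\le C_r$ for all $\theta$ and all unit vectors $v$.

*Assumption* 3. For some $L=n^{o(1)}$, $L^{-1}\le f_\theta\le L$. Moreover $\sup|\Delta_1|=O(n^{-c})$ for a fixed $c>0$.

Assumption 1 defines the effective dimension $p$. Up to a constant factor, (4) holds for $N(0,I/p)$, for the uniform law on the unit sphere of $\mathbb R^p$, and for Haar measure on $SO(p)$. It is stable under products and Lipschitz maps (Bakry et al., 2014). In (1), Assumption 2 holds if linear forms in the covariates have bounded moments. Section 4 obtains Assumption 3 by truncation.

The first result needs less than these assumptions.

**THEOREM 1.** *Suppose that the Fisher information of one observation has operator norm at most $I$ for every $\theta$. Suppose also that, for $0\le k\le d$, the posterior law given any $k$ observations satisfies (4). Then, for every $g\in L^2(\pi)$ and every $n$,*

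$$\inf_{\varphi\ \text{of order }d}E\big[E\{g(\theta)\mid X_{[n]}\}-\varphi\big]^2\le\left\{\frac{16(d+1)In}{p}\right\}^{d+1}\operatorname{var}_\pi(g).$$

The hypothesis concerns only $d$ observations, whereas the conclusion concerns all $n$. With the prior $N(0,I_p/p)$, the posterior condition holds for every log-concave likelihood, by the Brascamp–Lieb inequality. Theorem 1 therefore covers linear and logistic regression with any design whose second-moment matrix has bounded operator norm.

**THEOREM 2.** *Suppose that Assumptions 1–3 hold, and let $K=\lfloor1+1/\epsilon\rfloor$.*

*(a) The greatest power of any level-$\alpha$ test of $H_0$ against $H_a$ is*

$$\Phi(\sigma_n-z_{1-\alpha})+o(1).$$

*(b) If $\sigma_n\to\sigma\in(0,\infty)$, then $S_n$ converges in distribution to $N(0,\sigma^2)$ under $H_0$ and to $N(\sigma^2,\sigma^2)$ under $H_a$. Under either hypothesis,*

$$\log(P'_n/P_n)=S_n-\sigma^2/2+o_P(1).$$

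*In particular, the test of Section 2 is asymptotically most powerful.*

Consistent testing is thus possible if and only if $\sigma_n\to\infty$. Neither mixture need be close to a product measure. Statistics of order two suffice if $\epsilon>1/2$, and Section 4 shows that they can fail below this value.

By (4), the rejection probability of any test has variance $O(n/p)$ as a function of $\theta$. The limiting level and power therefore also hold for fixed parameters outside a set of vanishing prior probability.

If $\theta$ ranges over a compact group acting on the sample space, and $\pi=\pi'$ is Haar measure, then $S_n$ is invariant and part (a) gives the minimax power. One example has $Z\sim N(0,I_p)$ and two bounded log-odds functions with bounded continuous gradients, known up to rotation and satisfying the condition on $\Delta_1$. These functions may depend on all $p$ directions.

## 4. LOGISTIC REGRESSION: GENE-ENVIRONMENT AND GENE-GENE INTERACTIONS

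Consider (1) with $Z\in\mathbb R^{p_\gamma}$ and $W\in\mathbb R^{p_\beta}$. Write $\Sigma_Z=E(ZZ^{T})$ and $\Sigma_W=E(WW^{T})$.

*Assumption* 4. We have $E(Z)=0$ and $p=\min(p_\gamma,p_\beta)\ge n^{1+\epsilon}$. For each $r$, the $r$th absolute moments of $v^{T}Z$ and $v^{T}W$ are bounded uniformly over unit vectors $v$. So are those of $p^{1/2}(|Z|^2/p_\gamma-1)$ and $p^{1/2}(|W|^2/p_\beta-1)$.

The dependence between $Z$ and $W$ is otherwise arbitrary. For instance, $Z$ may consist of independent standardized bounded genotypes. Then $W$ may be $Z$ multiplied by a $\pm1$ exposure, or the vector of all products $Z_jZ_k$ with $j<k$.

Under $H_a$, let $\gamma\sim N(0,\tau^2I/p_\gamma)$ and $\beta\sim N(0,\rho^2I/p_\beta)$ be independent, with $a$ and $\tau>0$ fixed. Under $H_0$, let $\beta=0$ and replace $(a,\tau)$ by the following pseudo-true values.

Let $G$ be the logistic distribution function, let $\xi\sim N(0,1)$, and put $\Psi_w(t)=EG(t+w^{1/2}\xi)$. Let $G(a_0+\tau_0\xi)$ be the logistic regression closest to $\Psi_{\rho^2}(a+\tau\xi)$ in Kullback–Leibler divergence. The Hermite coefficients of these two curves are

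$$c_{d,0}=\tau_0^d\,\Psi^{(d)}_{\tau_0^2}(a_0),\qquad c_d=\tau^d\,\Psi^{(d)}_{\tau^2+\rho^2}(a).$$

The divergence is strictly convex and coercive, so $(a_0,\tau_0)$ is the unique solution of $c_{0,0}=c_0$ and $c_{1,0}=c_1$.

Put $m=3$ if $a\ne0$ and $m=4$ if $a=0$. With $V=c_0(1-c_0)$ and $\omega_d=E(Z^{T}\Sigma_ZZ/p_\gamma)^d\asymp1$, define

$$\sigma_{n,2}^2=\frac{n^2\rho^4c_1^4\operatorname{tr}(\Sigma_W^2)}{2\tau^4V^2p_\beta^2},\qquad \sigma_{n,m}^2=\frac{n^m\,\omega_{m-1}\,c_1^{2m-2}\,(c_{m-1}-c_{m-1,0})^2}{(m-1)!\,V^m\,p_\gamma^{m-1}}.$$

**THEOREM 3.** *Suppose that Assumption 4 holds.*

*(a) If $\rho>0$ is fixed, then $c_{m-1}\ne c_{m-1,0}$, and the greatest power at level $\alpha$ is*

$$\Phi\{(\sigma_{n,2}^2+\sigma_{n,m}^2)^{1/2}-z_{1-\alpha}\}+o(1).$$

*Hence consistent testing is possible if and only if $n\gg\min(p_\beta^{1/2},\,p_\gamma^{1-1/m})$.*

*(b) If $\rho=\rho_n$ is bounded and $np_\beta=o(p_\gamma^2)$, the greatest power is $\Phi(\sigma_{n,2}-z_{1-\alpha})+o(1)$. When $\sigma_{n,2}$ has a finite positive limit, this power is attained by rejecting for large values of $\sum_{i<j}e_ie_jw_i^{T}w_j$, where $e_i=y_i-\operatorname{pr}_{H_0}(Y=1\mid Z=z_i)$.*

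*(c) Let $\rho>0$ be fixed, $p_\beta\gg p_\gamma$ and $n\gg p_\gamma^{1-1/m}$. Then some test has power tending to one, and size tending to zero uniformly over all null models with $(a_0,\tau_0)$ in any given compact set.*

For gene-environment interactions $p_\beta=p_\gamma$. Part (b) then shows that a statistic of the form used by Guo & Chen (2016) and Chen et al. (2023) is exactly optimal, even with dense main effects.

For gene-gene interactions $p_\beta\asymp p_\gamma^2$, so $\sigma_{n,2}\to0$ and all the power comes from triples or quadruples of observations. More generally, let $p_\beta\gg n^2$, however large. Parts (a) and (c) show that the threshold is $p_\gamma^{1-1/m}$, even when the null parameters are unknown.

Omitted covariates are known to attenuate logistic coefficients (Gail et al., 1984). They also change the shape of the response curve. The optimal test detects this change without estimating either $\gamma$ or $\beta$.

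## APPENDIX

Let $\Pi$ and $\Pi_\theta$ centre a function in each of its arguments, under $\mu$ and under $f_\theta\mu$ respectively. We repeatedly use $\int\nabla f_\theta\,d\mu=0$ and the Cauchy–Schwarz bound

$$|\langle u,\nabla f_\theta\rangle|^2\le I\int u^2f_\theta\,d\mu.\tag{A1}$$

### Proof of Theorem 1

In this proof only, $\|\cdot\|$ is the $L^2$ norm under the joint law of $\theta$ and the sample. Replace $p$ by $p/I$ and put $\delta^2=(d+1)n/p$. We may assume that $\delta\le1/4$ and $d<n$.

For a symmetric statistic $\varphi$, let $\varphi_k=E(\varphi\mid\theta,X_{[k]})$, $h_k=\Pi_\theta\varphi_k$ and $b_k=\binom nk^{1/2}\|h_k\|$. The Hoeffding decomposition given $\theta$ yields

$$\varphi_k=\sum_{J\subset[k]}h_{|J|}(X_J),\qquad\|\varphi\|^2=\sum_kb_k^2.$$

For bounded $\varphi$, differentiation gives

$$\nabla\varphi_k=(n-k)\langle\varphi_{k+1},\nabla f_\theta\rangle,\qquad \nabla h_k=(n-k)\langle h_{k+1},\nabla f_\theta\rangle-\sum_{i\le k}\langle h_k(x_{[k]\setminus i},\cdot),\nabla f_\theta\rangle.$$

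The posterior Poincaré inequality and (A1) imply that, for $k\le d$,

$$\|\varphi_k-E(\varphi\mid X_{[k]})\|\le p^{-1/2}(n-k)\|\varphi_{k+1}\|,\tag{A2}$$

$$\|h_k-E(h_k\mid X_{[k]})\|\le p^{-1/2}\{(n-k)\|h_{k+1}\|+k\|h_k\|\}.\tag{A3}$$

Both bounds hold for any sample size, and extend to square-integrable $\varphi$ by continuity.

Now let $\varphi$ be $E(g\mid X_{[n]})$ minus its projection on the closed span of the statistics of order $d$. It is symmetric, and $E(\varphi\mid X_{[k]})=0$ for $k\le d$.

Fix $1\le k\le d$ and put $\psi=E(h_k\mid X_{[k]})$. Then $E(\psi\mid X_{[k-1]})=0$. Applying (A2) repeatedly to $\psi$, with sample size $k$, gives

$$\|E(\psi\mid\theta,X_{[j]})\|\le(k-j)!\,p^{-(k-j)/2}\|\psi\|\qquad(j<k).$$

Since $E(\psi\varphi_k)=0$, we have $\|\psi\|^2=E(\psi h_k)=-\sum_{j<k}\binom kjE(\psi h_j)$. Therefore

$$\|\psi\|\le\sum_{j<k}\frac{k!}{j!}\,p^{-(k-j)/2}\|h_j\|.$$

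Combine this with (A3), and use $\binom nk/\binom nj\le n^{k-j}j!/k!$. Since also $Eh_0=0$, we obtain

$$b_k\le\delta b_{k+1}+\delta b_k+\sum_{j<k}\delta^{k-j}b_j\qquad(0\le k\le d).$$

If $b_j\le2\delta b_{j+1}$ for all $j<k$, the last sum is at most $b_k/7$, and so $b_k\le2\delta b_{k+1}$. By induction, $b_0\le(2\delta)^{d+1}\|\varphi\|$. Finally,

$$\|\varphi\|^2=E(g\varphi)=\operatorname{cov}(g,h_0)\le\operatorname{var}(g)^{1/2}\,b_0 .\qquad\square$$

### Lemmas for Theorem 2

We may take $p=n^{1+\epsilon}$, and we put $\lambda=n/p$. Write $a\preceq b$ for $a\le n^{o(1)}b$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. A statistic is *tame* if it is symmetric, has bounded order, and is bounded by a fixed power of $n$. The constant $c>0$ may decrease from line to line. Lemmas 1–4 hold under either hypothesis, uniformly over sample sizes $t\le n$.

**LEMMA 1.** *For fixed $1\le j\le k$,*

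$$\sup_{x_{[j]}}\|\kappa_k(x_{[j]},\cdot)\|\preceq p^{-(k-j)/2}.$$

*If $j<k$, the operator from $L^2(\mu^j)$ to $L^2(\mu^{k-j})$ with kernel $\kappa_k$ has norm $\preceq p^{-k/2}$.*

*Proof.* Let the Appell polynomial $A_k(x_{[k]})$ be the coefficient of $u_1\cdots u_k$ in $\exp\{\sum u_if_\theta(x_i)\}/E\exp\{\sum u_if_\theta(x_i)\}$. For $k\ge1$ it has mean zero, and $\nabla A_k=\sum_iA_{k-1}(x_{[k]\setminus i})\nabla f_\theta(x_i)$. Iterating (4) and (A1), as in higher-order concentration inequalities (Adamczak & Wolff, 2015), gives $E\langle h,A_k\rangle^2\preceq p^{-k}\|h\|^2$.

Hence $E\{f_\theta(x_1)\cdots f_\theta(x_j)A_{k-j}\}$ satisfies the first bound, and $E(A_j\otimes A_{k-j})$ satisfies the second. By the diagram formula (Giraitis & Surgailis, 1986), both are sums of products of cumulants over partitions of $[k]$. In the first sum every block meets $[j]$. In the second, every block meets both $[j]$ and its complement. Partitions with several blocks satisfy the bounds by induction on $k$, and the remaining term is $\kappa_k$. $\square$

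In particular, $n^k\|\Delta_k\|^2\preceq n\lambda^{k-1}$, so $n^k\|\Delta_k\|^2\to0$ for each fixed $k>K$.

**LEMMA 2.** *Let $q_t(x)=E\{f_\theta(x)\mid X_{[t]}\}$ be the predictive density. Then $\sup_x\operatorname{pr}\{|q_t(x)-1|>n^{-c}\}$ is negligible. For fixed $k$, both $P_k-1$ and $\Delta_k$ are $O(n^{-c})$ outside a set of negligible $\mu^k$-measure.*

*Proof.* Let $\mathcal A=\{q_t(x)-\kappa_1(x)>s\}$, with probability $b>0$, and put $u(\theta)=\operatorname{pr}_\theta(\mathcal A)$. For $r>2$, the inequalities of Hölder and Rosenthal give $|\nabla u|\le Cn^{1/2}u^{1-1/r}$. Hence $\operatorname{var}(u^{1/2})\le C\lambda b^{1-2/r}$, and

$$sb\le\operatorname{cov}\{f_\theta(x),u\}\le2L\{b\operatorname{var}(u^{1/2})\}^{1/2}.$$

Thus $b\le(CL\lambda^{1/2}/s)^r$. Take $s=n^{-\epsilon/4}$ with $r$ arbitrary, and treat the lower tail in the same way.

For the last claim, $P_k=\prod_{t<k}q_t(x_{t+1})$ and $P_k\ge L^{-k}$. For $k\ge2$, $\kappa_k$ is a polynomial in the $P_j$ that vanishes when they all equal one. $\square$

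For a symmetric statistic $\varphi$ of $t$ observations, define

$$\varphi_k^\theta=\Pi E_\theta(\varphi\mid X_{[k]}=\cdot),\qquad\bar\varphi_k=E\varphi_k^\theta,$$

$$[\varphi,\psi]=\sum_k\binom tk\langle\bar\varphi_k,\bar\psi_k\rangle,\qquad N(\varphi)=[\varphi,\varphi]^{1/2}.$$

For statistics with values in $L^2(\mu)$, we also integrate $[\varphi,\psi]$ over the extra argument.

If $\varphi=\sum_Js_{|J|}(X_J)$ with centred kernels, then $\bar\varphi_k=\sum_{l\ge0}\binom{t-k}l\langle s_{k+l},P_l\rangle$. This system is triangular. Hence any fixed number of centred, symmetric, polynomially bounded kernels are the $\bar\varphi_k$ of a tame statistic. Definition (2) says that $\bar S_k=\Delta_k$ for $k\le K$.

**LEMMA 3.** *For tame $\varphi$ and $\psi$,*

$$E\Big\{\varphi-\sum_J(\Pi_\theta\bar\varphi_{|J|})(X_J)\Big\}^2\preceq\lambda N(\varphi)^2.\tag{A4}$$

*Up to a negligible term, $E(\varphi\psi)=[\varphi,\psi]+o(1)N(\varphi)N(\psi)$.*

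*Proof.* We have $\varphi=\sum_J(\Pi_\theta\varphi^\theta_{|J|})(X_J)$, with orthogonal terms given $\theta$. Also $\nabla\varphi^\theta_k=(t-k)\langle\varphi^\theta_{k+1},\nabla f_\theta\rangle$. Put $e_k=\binom tkE\|\varphi_k^\theta-\bar\varphi_k\|^2$. By (4) and (A1), $e_k\preceq\lambda\{e_{k+1}+N(\varphi)^2\}$. Since $e_k=0$ beyond the order of $\varphi$, (A4) follows.

Write $\|\cdot\|_\theta$ for the $L^2$ norm under products of $f_\theta\mu$. For a centred symmetric $h$ with $k$ arguments,

$$E\|h-\Pi_\theta h\|_\theta^2\le kE\|\langle h,f_\theta\rangle\|_\theta^2\preceq(p^{-1}+\|\Delta_1\|^2)\|h\|^2.\tag{A5}$$

Consequently

$$E(\varphi\psi)=\sum_k\binom tk\int\bar\varphi_k\bar\psi_kP_k\,d\mu^k+o(1)N(\varphi)N(\psi).$$

Lemma 2 and tameness allow $P_k$ to be replaced by one. $\square$

**LEMMA 4.** *Let $\hat q_t(x)$ be the least-squares projection of $f_\theta(x)$ on the statistics of a fixed order $d$. It is tame, uniformly in $x$, and it integrates to one over $x$. For any $A$, $E\|q_t-\hat q_t\|^2=O(n^{-A})$ if $d$ is a large enough constant.*

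*Proof.* Conditioning on $k$ observations multiplies the constant in (4) by at most $L^{2k}$, so Theorem 1 gives the error bound. The integral is one by linearity.

For statistics of order $d$, the $L^2$ norms under $\mu^t$ and under any $(f_\theta\mu)^t$ agree within a factor $n^C$. To see this, bound each Hoeffding component separately.

Let $u_J$ be the Hoeffding components of $\hat q_t(x)$ under $\mu$, and put $\psi_J=\sum_{H\supset J}u_H$. Let $M_j$ be the essential supremum of $\|\psi_J(x_J,\cdot)\|$ over $x_J$, for $|J|=j$. Multiplying $\psi_J$ by a function of $X_J$ does not raise its order above $d$. The normal equations therefore give

$$E[\{\hat q_t(x)-f_\theta(x)\}\psi_J\mid X_J]=0.$$

So the conditional $L^2$ norm of $\psi_J$ is at most $L$ plus that of $\sum_{H\not\supset J}u_H$. Each term here satisfies $\|u_H(x_{H\cap J},\cdot)\|\le M_{|H\cap J|}$. Thus $M_j\le n^C(1+\sum_{i<j}M_i)$. Since $|u_J|\le M_{|J|}$, tameness follows. $\square$

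We also use the following central limit theorem (de Jong, 1990; Döbler & Peccati, 2017, 2019). Let $\psi\star_j^l\psi$ be obtained from $\psi\otimes\psi$ by identifying $j+l$ arguments of the first factor with arguments of the second, and integrating out $l$ of them.

**LEMMA 5.** *Let $X_1,\ldots,X_n$ be independent with a common law. For $1\le k\le K$, let $\psi_k$ be bounded and symmetric, with mean zero in each of its $k$ arguments. The law and the kernels may depend on $n$. Suppose that $E\psi_k^2\to v_k$, and that $E(\psi_k\star_j^l\psi_k)^2=o(n^j)$ whenever $1\le j+l\le k$ and $l<k$. Then $\sum_k\binom nk^{-1/2}\sum_{|J|=k}\psi_k(X_J)$ converges in distribution to $N(0,\sum_kv_k)$.*

### Proof of Theorem 2

By passing to subsequences, we may assume that $\sigma_n\to\sigma\in[0,\infty]$ and that each term of (3) has a limit. Steps 1–4 treat $\sigma<\infty$.

*Step* 1: *changing the hypothesis.* Let $B_l$ be the sum, over partitions of $[l]$, of the product of $\Delta_{|J|}(x_J)$ over the blocks $J$. Put $B_0=1$. Each $B_l$ with $l\ge1$ is centred, and $\|B_l\|=O(n^{-l/2})$ for fixed $l$. The moment-cumulant formula gives

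$$P'_t=\sum_{J\subset[t]}B_{|J|}(x_J)\,P_{t-|J|}(x_{[t]\setminus J}).$$

Hence

$$\bar\varphi'_j=\sum_{l\ge0}\binom{t-j}l\langle\bar\varphi_{j+l},B_l\rangle.\tag{A6}$$

This identity, and its version with the hypotheses exchanged, show that $N'(\varphi)\asymp N(\varphi)$ for statistics of bounded order.

*Step* 2: *comparing predictive densities.* Choose $d\ge1$ so that Lemma 4 holds with $A=10$ under both hypotheses. Fix $t<n$ and put

$$D=\hat q'_t-\hat q_t,\qquad s=N'(D),\qquad v_t^2=\sum_{j\le d}\binom tj\|\Delta_{j+1}\|^2=O(n^{-1}).$$

We show that $s\le v_t+o(n^{-1/2})$, uniformly in $t$. Negligible terms are omitted.

Since $D$ is tame, Lemma 4 provides a null projection $\check q$, of a fixed order $\check d\ge d$, such that

$$(1+\sup\|D\|^2)\,E\|q_t-\check q\|^2=O(n^{-10}).$$

Define a tame statistic of $t+1$ observations by

$$T=\sum_{i=1}^{t+1}\{D(X_i)-\langle D,\check q\rangle\},$$

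where, in the $i$th term, $D$ and $\check q$ are computed from the other $t$ observations. Lemma 3 and Step 1 give $E'\|\hat q_t-\check q\|^2=O(n^{-10})$. The normal equations then yield

$$ET=0,\qquad\frac{E'T}{t+1}=E'\langle D,\hat q'_t-\check q\rangle=\{1+o(1)\}s^2+O(n^{-5})s.\tag{A7}$$

For a tame statistic $\varphi$ of $t+1$ observations, let $\partial\varphi$ be the function $\varphi(X_{[t]},\cdot)$ minus its $\mu$-mean. Its $l$th averaged kernel is $\bar\varphi_{l+1}$, so $N(\partial\varphi)\le C(t+1)^{-1/2}N(\varphi)$. By symmetry and the choice of $\check q$,

$$E(T\varphi)=(t+1)\,E\operatorname{cov}_{q_t}(D,\partial\varphi)+O(n^{-4})N(\varphi).$$

By Lemma 2, replacing the covariance by $\langle D,\partial\varphi\rangle$ changes its expectation by $o(1)sN(\partial\varphi)$. Applying Lemma 3 on both sides gives

$$[T,\varphi]=(t+1)[D,\partial\varphi]+o(1)\{N(T)+(t+1)^{1/2}s+n^{-3}\}N(\varphi).\tag{A8}$$

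Taking $\varphi=T$ shows that $N(T)\le C\{(t+1)^{1/2}s+n^{-3}\}$.

Next take the statistic $\varphi$ with $\bar\varphi_l=B_l$ for $1\le l\le\min(d+\check d,t+1)$, and with all other $\bar\varphi_l$ equal to zero. Then $N(\varphi)^2\le C(t+1)/n$. Since $T$ has order $d+\check d$, (A6) gives $[T,\varphi]=E'T$. Moreover,

$$B_{l+1}(x,x_{[l]})=\sum_{J\subset[l]}\Delta_{|J|+1}(x,x_J)\,B_{l-|J|}(x_{[l]\setminus J}).$$

This identity and (A6) imply that

$$[D,\partial\varphi]=\sum_l\binom tl\langle\bar D_l,B_{l+1}\rangle=\sum_j\binom tj\langle\bar D'_j,\Delta_{j+1}\rangle\le sv_t.$$

By (A7) and (A8),

$$\{1+o(1)\}s^2\le s\{v_t+o(n^{-1/2})\}+O(n^{-3}),$$

which proves the claim. Since $\sum_{t<n}\binom tj=\binom n{j+1}$, we conclude that

$$\sum_{t<n}E'\|\hat q'_t-\hat q_t\|^2\le\sigma^2+o(1).\tag{A9}$$

*Step* 3: *the limits of $S_n$.* By (A6) and the operator bound of Lemma 1,

$$\bar S'_0=\sigma^2+o(1),\qquad\|\bar S'_j-\Delta_j\|\preceq\lambda n^{-j/2}\quad(1\le j\le K).$$

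By (A4), under either hypothesis $S_n$ equals its mean plus $\sum_{1\le|J|\le K}(\Pi_\theta\Delta_{|J|})(X_J)+o_P(1)$.

We apply Lemma 5 conditionally on $\theta$, with $\psi_k=\binom nk^{1/2}\Pi_\theta\Delta_k$. Applying $\Pi_\theta$, or changing the measure from $\mu$ to $f_\theta\mu$, costs only a factor $n^{o(1)}$ in each bound below. The conditional second moment of $\psi_k\star_j^l\psi_k$ is bounded as follows.

- If $j=0$, it is $\preceq\lambda^k$, by the operator bound of Lemma 1.
- If $1\le j<k$, it is $\preceq n^{2k}\int\|\Delta_k(x_{[j]},\cdot)\|^4\,d\mu^j\preceq n^j\lambda^{k-j}$, by the first bound of Lemma 1.
- If $j=k$, it is $\preceq n^{2k}\int\Delta_k^4\,d\mu^k\preceq n^{k-2c}$, by Lemma 2.

It remains to check the variances. Put $u(\theta)=\binom nk\|\Delta_k\|_\theta^2$. By (A5), $\|\psi_k\|_\theta^2=u(\theta)+o_P(1)$. Lemma 2 gives $Eu=\binom nk\|\Delta_k\|^2+o(1)$. Also

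$$|\nabla u|^2\preceq n^{2k}\int\|\Delta_k(x,\cdot)\|^4\,d\mu\preceq n,$$

so $\operatorname{var}(u)\preceq\lambda$. This proves the two normal limits in (b).

*Step* 4: *optimality.* Let $\tilde q_t$ and $\tilde q'_t$ be the $L^2(\mu)$ projections of $\hat q_t$ and $\hat q'_t$ on the closed convex set

$$\mathcal C=\Big\{u:\int u\,d\mu=1,\ |u-1|\le2n^{-c}\Big\}.$$

Clipping $q_t$ at $1\pm n^{-c}$ and recentring it gives a member of $\mathcal C$. By Lemma 2, its mean squared distance from $q_t$ is negligible. Hence $E\|\tilde q_t-q_t\|=O(n^{-5})$, and likewise under $H_a$.

Let $\tilde P$ and $\tilde P'$ be the laws of $n$ observations with these predictive densities. By telescoping, they are within $O(n^{-4})$ of $P_n$ and $P'_n$ in total variation. Put $\mathcal L=d\tilde P'/d\tilde P$. Projection on $\mathcal C$ is a contraction, so the chain rule for Kullback–Leibler divergence and (A9) give

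$$E_{\tilde P}(\mathcal L\log\mathcal L)=\{\tfrac12+o(1)\}\sum_{t<n}E_{\tilde P'}\|\tilde q'_t-\tilde q_t\|^2\le\sigma^2/2+o(1).$$

If $\sigma=0$, Pinsker's inequality proves (a). Otherwise, $\mathcal L$ is uniformly integrable under $\tilde P$. Let $(S_\infty,\mathcal L_\infty)$ be any subsequential limit of $(S_n,\mathcal L)$ under $\tilde P$. Step 3 implies that

$$E(\mathcal L_\infty\mid S_\infty)=\exp(S_\infty-\sigma^2/2).$$

Jensen's inequality gives $E(\mathcal L_\infty\log\mathcal L_\infty)\ge\sigma^2/2$, and Fatou's lemma gives the reverse inequality. Strict convexity forces $\mathcal L_\infty=\exp(S_\infty-\sigma^2/2)$.

The two laws are therefore mutually contiguous, and the expansion transfers to $P'_n/P_n$ through the total variation bounds. This proves (b). Part (a) follows from the Neyman–Pearson lemma.

*Step* 5: *the case $\sigma=\infty$.* Fix $M>0$, and use only the first $n_1$ observations, where $n_1$ is the least sample size for which (3) is at least $M^2$. Each $\|\Delta_k\|$ is at most a negative power of $n$, so $n_1$ is at least a positive power of $n$. The assumptions therefore hold at sample size $n_1$, and the corresponding value of (3) tends to $M^2$. The limiting power is at least $\Phi(M-z_{1-\alpha})$, and $M$ is arbitrary. $\square$

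### Proof of Theorem 3

*Step* 1: *the assumptions.* Condition the covariates on the event that $|Z|^2/p_\gamma$ and $|W|^2/p_\beta$ are within $n^{-1/4}$ of one. The complement has negligible probability.

Replace the linear predictor $\eta$ by a smooth 1-Lipschitz function of it, equal to $\eta$ when $|\eta|\le(\log n)^{3/4}$ and bounded by twice this value. Given the covariates, $\eta$ is normal with bounded variance. The replacement therefore changes the mixture laws and the cumulants negligibly.

Assumptions 1–3 now hold, after decreasing $\epsilon$. In particular, $c_{0,0}=c_0$ gives $\sup|\Delta_1|=O(n^{-1/4})$ and $n\|\Delta_1\|^2\to0$.

*Step* 2: *the cumulants.* Under $H_a$, the predictors $\eta_i$ are jointly normal given the covariates, with covariances

$$R_{ij}=\tau^2z_i^{T}z_j/p_\gamma+\rho^2w_i^{T}w_j/p_\beta.$$

For $i\ne j$, differentiating a normal expectation in $R_{ij}$ differentiates its integrand in $\eta_i$ and $\eta_j$. Hence the Taylor expansion of $\operatorname{cum}\{G(\eta_1),\ldots,G(\eta_k)\}$ in the off-diagonal entries is a sum over connected multigraphs on $[k]$. The leading terms are the trees. All derivatives of $G$ are bounded, so the remainder is $O(\max_{i\ne j}|R_{ij}|^k)$.

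For $k\ge2$, Assumption 4 now gives

$$\kappa'_k=\prod_{i\le k}\frac{y_i-c_0}{V}\ \sum_{\text{trees }\mathcal T\text{ on }[k]}\ \prod_{ij\in\mathcal T}R_{ij}\ \prod_{i\le k}\Psi^{(\deg i)}_{\tau^2+\rho^2}(a)+o(n^{-k/2})$$

in $L^2(\mu^k)$. The same expansion holds under $H_0$, with $(a_0,\tau_0,0)$ in place of $(a,\tau,\rho)$.

Split each edge into its $Z$ part and its $W$ part. A single $W$ edge contributes $\{1+o(1)\}\sigma_{n,2}^2\asymp\rho^4n^2/p_\beta$ to (3). Larger trees with a $W$ edge contribute $O(\rho^4n^kp_\beta^{-1}p^{2-k})=o(\sigma_{n,2}^2)$.

A tree with only $Z$ edges has coefficient $\prod_ic_{\deg i}-\prod_ic_{\deg i,0}$ in $\Delta_k$. This vanishes for $k=2$, and is always $O(\rho^2)$ by the implicit function theorem. Such trees contribute $O(\rho^4n^k/p_\gamma^{k-1})$ for $k\ge3$. Under the conditions of (b), this is $o(\sigma_{n,2}^2)$. Theorem 2 then gives the power in (b). By Lemma 3, $S_n$ differs by $o_P(1)$ from an increasing affine function of the stated statistic. This proves (b).

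For fixed $\rho$, Step 3 shows that $m-1$ is the least $d$ with $c_d\ne c_{d,0}$. Among trees with only $Z$ edges, the first nonzero terms are therefore the $m$ stars on $[m]$. The product of $z_i^{T}z_j/p_\gamma$ over the edges of one star has second moment $\omega_{m-1}p_\gamma^{1-m}$. The cross moment of two different stars is

$$p_\gamma^{2-2m}E\{(Z_1^{T}Z_2)^2(Z_1^{T}\Sigma_ZZ_2)^{m-2}\}=O(p_\gamma^{2-3m/2})=o(p_\gamma^{1-m}).$$

The stars thus contribute $\{1+o(1)\}\sigma_{n,m}^2$, and larger trees contribute $o(\sigma_{n,m}^2)$. Part (a) follows from Theorem 2.

*Step* 3: *the first differing coefficient.* Fix $w>0$. Put $k_0(s)=\{2\cosh(s/2)\}^{-1}$ and $h(t)=\log Ek_0(t+w^{1/2}\xi)$. Since $G(s)=e^{s/2}k_0(s)$,

$$\ell_w(t):=\operatorname{logit}\Psi_w(t)=t+h(t+w/2)-h(t-w/2).$$

The function $h$ is even and concave. Its third derivative is a positive multiple of the third central moment of the density $r(s)\propto k_0(s)e^{-(s-t)^2/(2w)}$.

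For $t>0$, this density has mean $\bar s>0$. The second derivative of $\log k_0$ increases strictly with $|s|$. Hence $\log\{r(\bar s+x)/r(\bar s-x)\}$ is strictly convex for $x>0$, and it vanishes at zero. So $r(\bar s+x)-r(\bar s-x)$ changes sign at most once, from negative to positive. Its integral against $x$ over $x>0$ is zero, so its integral against $x^3$ is positive.

It follows that $h^{(2)}$ is negative and increases strictly with $|t|$. Thus $\ell_w$ has slope less than one, and $\ell_w^{(2)}$ has the sign of $t$. In particular, $\ell_w$ meets any line at most three times.

The function $\Psi_{\rho^2}(a+\tau x)-G(a_0+\tau_0x)$ is orthogonal to $1$ and $x$ under $N(0,1)$, so it has at least two zeros. Rolle's theorem gives $b:=\tau_0/\tau\in(0,1)$.

Put $v=\tau^2+\rho^2$, $v_0=\tau_0^2$ and $Q=\Psi_{v_0}^{-1}\circ\Psi_v$. The function $Q$ is odd, and $Q(t)/t\to1$ as $t\to\infty$. Also $Q(t)<t$ for $t>0$, because $\Psi_w(t)$ then decreases in $w$. The least $d$ with $c_d\ne c_{d,0}$ is the multiplicity of the zero of $Q(t)-a_0-b(t-a)$ at $t=a$.

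For $b_1\ge b$, the function $\Psi_v(t)-\Psi_{v_0}(a_1+b_1t)$ is a Gaussian convolution of $\Psi_w(t)-G(a_1+b_1t)$, where $w=v-v_0/b_1^2>0$. A Gaussian convolution has no more zeros, counted with multiplicity, than the original function has sign changes (Karlin, 1968). Hence $Q$ meets any line of slope at least $b$ at most three times, counted with multiplicity. The multiplicity at $a$ is therefore two or three. If $a=0$, it is three by symmetry.

Suppose that $a>0$ and that the multiplicity is three. Then the tangent at $a$ meets $Q$ nowhere else. Since $b<1$, it lies above $Q$ to the left of $a$. Evaluating at zero shows that $b_1:=Q(a)/a$ lies in $(b,1)$. The odd function $Q(t)-b_1t$ vanishes at $0$ and $a$, decreases at $a$, and tends to infinity. It therefore has at least five zeros, a contradiction. The case $a<0$ is symmetric.

*Step* 4: *part (c).* We work in the untruncated model. The following estimates are uniform over bounded $(a,\tau,\rho)$, including $\rho=0$. Put $u_\theta=E_\theta(YZ)$, which is bounded, and let

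$$M_d=E_\theta\{Y(Z^{T}u_\theta)^d\}\qquad(0\le d<m).$$

Estimate $M_d$ by the U-statistic with kernel $y_0\prod_{j=1}^d(y_jz_0^{T}z_j)$. Given $\theta$, the conditional expectation of this kernel given $j$ of its arguments has second moment $O(p_\gamma^{j-1})$ if they include argument $0$, and $O(p_\gamma^{j/2})$ otherwise. Hoeffding's variance formula shows that the estimator is consistent when $n\gg p_\gamma^{1-1/m}$. Since $M_d$ is Lipschitz in $\theta$ with a bounded constant, $M_d=EM_d+o_P(1)$ by (4).

To compute $EM_d$, put $g_1=\Psi_v^{(1)}(a)$ and $r(\eta)=G(\eta)-c_0-g_1(\eta-a)$. For two independent covariate vectors, the expansion of Step 2 shows that the prior mean of $r(\eta_1)r(\eta_2)$ is $O(p_\gamma^{-1})$ in $L^2$. Hence $E|E_\theta\{r(\eta)Z\}|^2=O(p_\gamma^{-1/2})$. Also $E|E(ZW^{T})\beta|^2=O(p_\gamma/p_\beta)$. Thus $E|u_\theta-g_1\Sigma_Z\gamma|^2\to0$. Gaussian integration by parts now gives

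$$EM_d=c_1^d\Big(\omega_dc_d+\sum_{j\le d-2}\omega_{dj}c_j\Big)+o(1),$$

where the $\omega_{dj}$ are bounded and depend only on the law of $Z$.

This triangular system determines $(c_0,\ldots,c_{m-1})$ continuously near the alternative, uniformly in $n$. By Step 3, no null model shares this vector with the alternative. By compactness, the null values are bounded away from it. The required test rejects when the estimates of $M_0,\ldots,M_{m-1}$ lie within a small fixed distance of their means under $H_a$. $\square$

## REFERENCES

ADAMCZAK, R. & WOLFF, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Prob. Theory Rel. Fields* **162**, 531–86.

BAKRY, D., GENTIL, I. & LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Cham: Springer.

BANERJEE, D. & MA, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

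CARPENTIER, A., GIANCOLA, S. M., GIRAUD, C. & VERZELEN, N. (2025). Low-degree lower bounds via almost orthonormal bases. arXiv preprint.

CHEN, J., LI, Q. & CHEN, H. Y. (2023). Testing generalized linear models with high-dimensional nuisance parameters. *Biometrika* **110**, 83–99.

DE JONG, P. (1990). A central limit theorem for generalized multilinear forms. *J. Mult. Anal.* **34**, 275–89.

DÖBLER, C. & PECCATI, G. (2017). Quantitative de Jong theorems in any dimension. *Electron. J. Prob.* **22**, no. 2.

DÖBLER, C. & PECCATI, G. (2019). Quantitative CLTs for symmetric U-statistics using contractions. *Electron. J. Prob.* **24**, no. 5.

GAIL, M. H., WIEAND, S. & PIANTADOSI, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* **71**, 431–44.

GIRAITIS, L. & SURGAILIS, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*, pp. 21–71. Boston: Birkhäuser.

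GOEMAN, J. J., VAN DE GEER, S. A. & VAN HOUWELINGEN, H. C. (2006). Testing against a high dimensional alternative. *J. R. Statist. Soc.* B **68**, 477–93.

GOEMAN, J. J., VAN HOUWELINGEN, H. C. & FINOS, L. (2011). Testing against a high-dimensional alternative in the generalized linear model: asymptotic type I error control. *Biometrika* **98**, 381–90.

GUO, B. & CHEN, S. X. (2016). Tests for high dimensional generalized linear models. *J. R. Statist. Soc.* B **78**, 1079–102.

INGSTER, Y. I., TSYBAKOV, A. B. & VERZELEN, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* **4**, 1476–526.

KARLIN, S. (1968). *Total Positivity*. Stanford: Stanford University Press.

KONG, W. & VALIANT, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Info. Proces. Syst.* **31**.

KUNISKY, D., WEIN, A. S. & BANDEIRA, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

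ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. & VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–21.

RUSH, C., SKERMAN, F., WEIN, A. S. & YANG, D. (2023). Is it easier to count communities than find them? In *Proc. 14th Innovations in Theoretical Computer Science Conference*.

SCHRAMM, T. & WEIN, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50**, 1833–58.

SKEJA, A., GUTIÉRREZ ESPINOZA, D., SKERMAN, F. & WEIN, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

WU, Y. & YANG, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Info. Theory* **62**, 3702–20.

YANG, W., GUO, X. & ZHU, L. (2022). Score function-based tests for ultrahigh-dimensional linear models. arXiv:2212.08446.
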